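# The Optimal Shape of Simultaneous Confidence Tubes for Tangent Vector Field Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross-sections of a confidence tube for a tangent vector field are usually covariance ellipsoids. We ask which shape is best. We answer with exact asymptotic constants for fields with a bounded covariant derivative of order $m\in\{1,2\}$ on a closed $d$-manifold. One convex body determines the smallest worst-case width in every direction, and a single tube attains all these widths. This body lies between an ellipsoid and an $\ell^{2+d/m}$ ball, and tends to the latter as the noise becomes more anisotropic. Unless the noise is isotropic, it is not an ellipsoid, and the optimal widths require data-dependent cross-sections. We also find the minimax constant for every prescribed symmetric convex shape. In contrast with scalar regression, it can exceed the two-point bound and can be unattainable by linear estimators. For Lipschitz fields, the two-point bound is exact for all ellipsoids if and only if the error covariance has at most two distinct eigenvalues.

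## 1 Introduction

Velocity measurements are seldom equally accurate in all directions. Wind may vary more along a prevailing current than across it, and a robot may measure rotation more precisely about one axis than about another. A confidence statement for the mean velocity therefore needs a shape as well as a size.

We observe independent pairs
$$
X_i\in\mathcal M,\qquad Y_i=V(X_i)+\eta_i\in T_{X_i}\mathcal M,\qquad \mathbb E(\eta_i\mid X_i)=0,\qquad 1\le i\le n,
$$
with design density $p$ and error covariance $\Sigma(x)$. A tube assigns a data-dependent convex set $\mathcal C_n(x)\subset T_x\mathcal M$ to each point. It is *honest* over a class $\mathcal V$ at level $1-\alpha$ if
$$
\liminf_n\ \inf_{V\in\mathcal V}\mathbb P_V\{V(x)\in\mathcal C_n(x)\text{ for all }x\}\ge1-\alpha .
$$

Chang, Jiang and Hu (2026) construct a tube in this model by averaging parallel-transported responses. They whiten the error and derive a Gumbel law on the unit tangent bundle. Their cross-sections are ellipsoids shaped by $\Sigma(x)$, as in multivariate linear regression (Liu et al., 2016). Our objective is to determine which cross-sections an honest tube can have, and whether one of them is smallest.

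For scalar responses the cross-section is an interval, and its optimal length is known. Korostelev (1993) found the exact sup-norm minimax constant for Hölder functions. Donoho (1994) identified it with a two-point problem of optimal recovery. Bertin (2004) treated several covariates, and Gaïffas (2007) obtained widths that vary with the design. In this theory two hypotheses per neighborhood give the lower bound, and a linear smoother attains it.

For vector targets, deterministic optimal recovery expresses the optimal error as a Chebyshev radius (Micchelli and Rivlin, 1977). Linear methods attain it when the class, noise and loss are all Hilbertian (Melkman and Micchelli, 1979), but not in general (Traub et al., 1988). The statistical results of Juditsky and Nemirovski (2020) cover general losses up to constant or logarithmic factors. To our knowledge, exact shapes have not been determined for vector-valued regression, even on a flat domain.

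Two difficulties arise. First, noisy directions call for more smoothing than accurate ones, while all directions share one smoothness constraint. Second, the best estimates of the projections $\langle v,V(x)\rangle$ need not be the projections of a single vector.

We address the first difficulty by letting the kernel depend on the point of the unit tangent bundle. This has no first-order multiplicity cost and gives a tube that is narrowest in all directions at once. We measure the second difficulty by a problem with $d+1$ hypotheses, which gives the exact constant for any prescribed shape.

Section 2 defines the tube. Section 3 gives the exact constants, and Section 4 proves optimality of the tube and treats ellipsoids. Proofs are in the supplementary material that follows the concluding remarks.

## 2 Methodology

Let $\mathcal M$ be a closed, connected, smooth Riemannian manifold of dimension $d\ge2$. Write $\rho$ for distance, $\mathcal P_{x'\to x}$ for parallel transport along a short geodesic, and $\Theta_x$ for the volume density in normal coordinates at $x$. A *body* is a compact convex set with nonempty interior that is symmetric about zero. The support function of a set $C$ is $s_C(v)=\sup_{z\in C}\langle v,z\rangle$.

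**Assumption 2.1.** The law of $(X,\eta)$ does not depend on $V$. The density $p$ is continuous and positive, and $\Sigma$ is continuous and positive definite. For some $C_\eta$, we have $\mathbb E(e^{\langle a,\eta\rangle}\mid X=x)\le e^{C_\eta|a|^2}$ for all $x$ and $a\in T_x\mathcal M$.

**Assumption 2.2.** Fix $m\in\{1,2\}$ and $0<L\le L_0$. The class $\mathcal V$ consists of the Lipschitz, $C^{m-1}$ fields with $|V|\le L_0$ and $\|\nabla V\|_{\rm op}\le L_0$ that satisfy the following condition. Along every unit-speed geodesic, in a parallel frame, the derivative of order $m-1$ is $L$-Lipschitz.

Both assumptions hold throughout, and $L$, $p$ and $\Sigma$ are known. Lower bounds are stated for conditionally Gaussian errors. Put $\Omega(x)=\Sigma(x)/p(x)$ and
$$
q=2+\frac dm,\qquad a_n^2=\frac{2d}{2m+d}\log n,\qquad h=\Big(\frac{a_n^2}{nL^2}\Big)^{1/(2m+d)},\qquad \psi_n=Lh^m=\frac{a_n}{\sqrt{nh^d}} .
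$$
Note that $h^{-d}=\exp\{(1+o(1))a_n^2/2\}$.

We use radial kernels with values in a tangent space $E=T_x\mathcal M$. Let $\omega_d$ be the unit-ball volume and $\sigma(r)=d\omega_dr^{d-1}$. Put $\mu(dr)=\sigma(r)\,dr$, and let $\|\cdot\|_2$ be the $L^2(\mu)$ norm.

A *kernel* is a function $\kappa\in L^2(\mu;E)$ such that $\sigma\kappa=(-1)^mG^{(m)}$ for some $G\in L^1((0,\infty);E)$. This $G$ is unique, and the *mean* of $\kappa$ is $\bar\kappa=(-1)^{m-1}G^{(m-1)}(0)$. Every compactly supported $\kappa\in L^2(\mu;E)$ is a kernel, with
$$
\bar\kappa=\int\kappa\,d\mu,\qquad G(s)=\int_s^\infty(r-s)^{m-1}\kappa(r)\,\mu(dr).
$$
A kernel with mean $v$ estimates $\langle v,V(x)\rangle$. In units of $\psi_n$, its largest bias, simultaneous noise bound and total error are
$$
\beta(\kappa)=\int_0^\infty|G(r)|\,dr,\qquad \nu(\kappa)=\|\Omega^{1/2}\kappa\|_2,\qquad \mathcal R(\kappa)=\beta(\kappa)+\nu(\kappa).
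$$

Choose linearly independent nonnegative $\phi_1,\phi_2,\ldots\in C_c^\infty(0,\infty)$ with $\int\phi_l\,d\mu=1$. We require every compactly supported element of $L^2(\mu)$ to be a limit of linear combinations of the $\phi_l$ having a common bounded support. Define
$$
w_l(x,x')=\frac{\phi_l\{\rho(x,x')/h\}}{\Theta_x(x')p(x')},\qquad
\widehat V_l(x)=\frac{\sum_iw_l(x,X_i)\mathcal P_{X_i\to x}Y_i}{\sum_iw_l(x,X_i)},
$$
with $0/0=0$. Apart from the factor $1/p$, this is the estimator of Chang, Jiang and Hu. For an integer $N$ and $\delta>0$, the proposed tube is
$$
\widehat{\mathcal C}_n(x)=\Big\{z:\ \sum_{l\le N}\langle u_l,z-\widehat V_l(x)\rangle\le(1+\delta)\psi_n\mathcal R\Big(\sum_{l\le N}\phi_lu_l\Big)\text{ for all }u_1,\ldots,u_N\in T_x\mathcal M\Big\}. \tag{2.1}
$$
Intersecting simultaneous bounds from many kernels is a familiar device; see Dümbgen (2003) and Juditsky and Nemirovski (2020).

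## 3 Estimation theory

We first work in one tangent space. Call $f:[0,\infty)\to E$ *admissible* if $f^{(m-1)}$ is 1-Lipschitz and, when $m=2$, $f'(0)=0$. Call $(f,y)$ *confusable* if $f$ is admissible, both functions have compact support, and
$$
\|\Omega^{-1/2}(f-y)\|_2\le1 .
$$
Informally, if a field has radial profile $f$ in many neighborhoods, the data in some of them will resemble $y$. The central object is
$$
\mathcal B=\mathcal B(\Omega)=\text{closure of }\{f(0):(f,0)\text{ is confusable}\}.
$$
We write $\mathcal B_x=\mathcal B\{\Omega(x)\}$.

Let $\lambda_1\le\cdots\le\lambda_d$ be the eigenvalues of $\Omega$, and use coordinates in an orthonormal eigenbasis $e_1,\ldots,e_d$. Let $b$ be the supremum of $g(0)$ over scalar, admissible, compactly supported $g$ with $\|g\|_2\le1$. For $m=1$ the extremal function is a cone, and $b^{d+2}=(d+1)(d+2)/(2\omega_d)$. Put $b_j=b\lambda_j^{1/q}$.

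**Proposition 3.1.** *The set $\mathcal B$ is a body, and*
$$
\Big\{z:\sum_j|z_j/b_j|^2\le1\Big\}\subset\mathcal B\subset\Big\{z:\sum_j|z_j/b_j|^q\le1\Big\}.
$$
*If $\min_j\lambda_{j+1}/\lambda_j\to\infty$, then $\operatorname{diag}(b_j)^{-1}\mathcal B$ converges to the unit ball of $\ell^q$ in Hausdorff distance.*

Kernels and confusable pairs are dual to each other.

**Lemma 3.1.** *Let $W$ be a subspace of $E^I$ and $\mathbf v=(v_i)\in W^\perp$. Then*
$$
\min\Big\{\sum_i\mathcal R(\kappa_i):\bar\kappa_i=v_i,\ (\kappa_i(r))_i\in W^\perp\text{ a.e.}\Big\}
=\sup\sum_i\langle v_i,f_i(0)\rangle, \tag{3.1}
$$
*where the supremum is over confusable pairs $(f_i,y_i)$ with $(y_i(r))_i\in W$ for all $r$.*

Taking $I=1$ and $W=\{0\}$ gives
$$
s_{\mathcal B}(v)=\min\{\mathcal R(\kappa):\bar\kappa=v\}. \tag{3.2}
$$
When $W$ is the diagonal, denote the value of (3.1) by $H(\mathbf v)$. In this case $\sum v_i=0$, the kernels sum to zero, and all the $y_i$ coincide. Appending zero vectors to $\mathbf v$ does not change $H$, by the triangle inequality.

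For a body $D$, define
$$
c_2(D)=\max_{v\ne0}\frac{s_{\mathcal B}(v)}{s_D(v)},\qquad
c_*(D)=\sup_{\substack{v_0+\cdots+v_d=0\\ \mathbf v\ne0}}\frac{H(\mathbf v)}{\sum_is_D(v_i)},\qquad
c_{\rm lin}(D)=\min_{\mathbf K}\max_{v\ne0}\frac{\mathcal R(\mathbf Kv)}{s_D(v)}.
$$
Here $\mathbf K$ ranges over *matrix kernels*, meaning that $\mathbf Kv$ is a kernel with mean $v$ for every $v$.

The two-point constant $c_2(D)$ is the least $c$ for which $\mathcal B\subset cD$. Since $H(v,-v)=2s_{\mathcal B}(v)$ and $H(\mathbf v)\le\sum\mathcal R(\mathbf Kv_i)$,
$$
c_2\le c_*\le c_{\rm lin}.
$$

Now let $D_x\subset T_x\mathcal M$ be a continuous field of bodies. Put $C_*=\sup_xc_*(D_x)$ and $C_{\rm lin}=\sup_xc_{\rm lin}(D_x)$, using $\Omega(x)$ at $x$. For an estimator $\widetilde V_n$, write
$$
\Gamma_n(c)=\inf_{V\in\mathcal V}\mathbb P_V\{V(x)\in\widetilde V_n(x)+c\psi_nD_x\text{ for all }x\}.
$$
An estimator is *linear* if it is linear in the responses given the design. It need not be local or use parallel transport.

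**Theorem 3.1 (Exact constants).**

1. *If $c>C_*$, some estimator has $\Gamma_n(c)\to1$. If $c>C_{\rm lin}$, it can be chosen linear.*
2. *Suppose the errors are Gaussian. If $c<C_*$, every estimator has $\Gamma_n(c)\to0$. If $c<C_{\rm lin}$, every linear estimator has $\limsup_n\Gamma_n(c)\le1/2$.*

For scalar responses the three constants coincide. For vector responses, any anisotropy separates them.

**Theorem 3.2 (Isotropy dichotomy).** *The following are equivalent:*

- (a) *$\Omega$ is a multiple of the identity;*
- (b) *$\mathcal B$ is an ellipsoid;*
- (c) *$c_*(\mathcal B)=1$;*
- (d) *$c_*(D)=c_{\rm lin}(D)$ for every body $D$.*

For example, take a flat torus with uniform design and any constant anisotropic covariance. Then there is a norm on the fibres for which no linear estimator attains the sup-norm minimax constant. In dimension two its unit ball can be a polygon with at most six sides.

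## 4 Simultaneous inference

### 4.1 The narrowest tube

By Theorems 3.1 and 3.2, under anisotropic Gaussian noise no choice of center makes the cross-sections $\{1+o(1)\}\psi_n\mathcal B_x$ honest. Their widths and volume can nevertheless be attained.

**Theorem 4.1 (Optimal tube).** *Let $0<\varepsilon<1$.*

*(i) There are $N$ and $\delta$ for which the tube (2.1) has simultaneous coverage tending to one, uniformly over $\mathcal V$. On every sample and at every $x$,*
$$
\widehat{\mathcal C}_n(x)-\widehat{\mathcal C}_n(x)\subset2(1+\varepsilon)\psi_n\mathcal B_x,\qquad
\operatorname{Vol}\widehat{\mathcal C}_n(x)\le\{(1+\varepsilon)\psi_n\}^d\operatorname{Vol}\mathcal B_x .
$$
*Moreover, for every body $D\subset T_x\mathcal M$, a translate of $(1+\varepsilon)c_*(D)\psi_nD$ contains $\widehat{\mathcal C}_n(x)$.*

*(ii) Suppose the errors are Gaussian. For every sequence of tubes and every nonempty open $U\subset\mathcal M$,*
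$$
\inf_{V\in\mathcal V}\mathbb P_V\big\{\mathcal C_n\text{ covers }V,\text{ and no }\mathcal C_n(x)\text{ with }x\in U\text{ contains }(1-\varepsilon)\psi_n\mathcal B_x\big\}\to0 .
$$

Thus, in the worst case, an honest tube has a cross-section nearly as large as $\psi_n\mathcal B_x$ over any given open set. The single tube (2.1) is asymptotically optimal for each directional width, for volume, and for the radius in every norm.

Under anisotropy there is no smallest *prescribed* shape. Indeed, given $v$, choose $\mathbf K$ so that $\mathbf Kv$ solves (3.2). The body with support function $\mathcal R(\mathbf K\,\cdot)$ has $c_*\le1$ and touches $\mathcal B$ in direction $v$. Hence the bodies with $c_*\le1$ intersect exactly in $\mathcal B$, while $c_*(\mathcal B)>1$.

### 4.2 Ellipsoidal tubes

An honest ellipsoid must contain $\mathcal B$, after scaling by $\psi_n$. Whether this suffices depends on the spectrum of the covariance.

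**Theorem 4.2 (Attainable ellipsoids).** *Consider ellipsoids $D$ with $s_D(v)^2=\langle v,Av\rangle$.*

1. *If $A$ commutes with $\Omega$, or if $\Omega$ has at most two distinct eigenvalues, then $c_2(D)=c_*(D)=c_{\rm lin}(D)$.*
2. *If $m=1$ and $\Omega$ has at least three distinct eigenvalues, some ellipsoid has $c_*(D)>c_2(D)$.*

On a surface, therefore, every ellipse containing $\mathcal B$ is attained by a linear estimator.

In any dimension, the minimum-volume ellipsoid containing $\mathcal B$ is unique. It shares the reflection symmetries of $\mathcal B$, so its matrix commutes with $\Omega$. By Theorems 4.1 and 4.2, it is the cross-section of the ellipsoidal tube of least volume.

### 4.3 The covariance ellipsoid

**Proposition 4.1.** *For $D=\{z:|\Omega^{-1/2}z|\le1\}$, we have $c_*(D)=b_1\lambda_1^{-1/2}$. The semi-axes of $c_*(D)D$ are therefore*
$$
b_j\,(\lambda_j/\lambda_1)^{1/2-1/q},\qquad 1\le j\le d .
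$$

The covariance shape thus loses an unbounded factor as the condition number grows, whatever estimator is used as its center. This comparison concerns shape only: the tube of Chang, Jiang and Hu is undersmoothed and calibrated for a fixed field.

The best ellipsoid also loses volume. In the limit of Proposition 3.1, its volume divided by that of $\mathcal B$ tends to
$$
\frac{\omega_d\,d^{d(1/2-1/q)}\,\Gamma(1+d/q)}{\{2\Gamma(1+1/q)\}^d},
$$
which grows exponentially with $d$. Table 1 evaluates these formulas.

**Table 1.** The cost of ellipsoidal cross-sections.

| $d$ | $m$ | Limiting shape | Covariance ellipsoid: factor lost on the longest axis | Best ellipsoid: limiting volume ratio |
|---|---|---|---|---|
| 2 | 1 | $\ell^4$ | $(\lambda_2/\lambda_1)^{1/4}$ | 1.20 |
| 2 | 2 | $\ell^3$ | $(\lambda_2/\lambda_1)^{1/6}$ | 1.12 |
| 3 | 1 | $\ell^5$ | $(\lambda_3/\lambda_1)^{3/10}$ | 1.62 |
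| 3 | 2 | $\ell^{7/2}$ | $(\lambda_3/\lambda_1)^{3/14}$ | 1.38 |

## Concluding remarks

Once bias is accounted for, the covariance determines the optimal tube through $\mathcal B$ rather than through its own ellipsoid. The large gains come from changing the axes and the shape.

The gaps between the three constants can be small. For $d=2$ and $m=1$, in the limit of Proposition 3.1, coordinatewise triangular kernels bound $c_{\rm lin}(\mathcal B)$ by $\max_u(|u|_1+|u|_2)/(2|u|_{4/3})$, which is about $1.02$.

Our results are first-order and do not adapt to $L$. We have not proved part 2 of Theorem 4.2 for $m=2$. We also leave open whether $c_*(D)<c_{\rm lin}(D)$ can occur for an ellipsoid.

## Supplementary material

We use the following form of Sion's (1958) minimax theorem. Infimum and maximum may be interchanged for a separately continuous convex–concave function on a product of convex sets, provided the set of the concave variable is compact.

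### S1 Kernels and duality

**Existence.** Consider a sequence of kernels with bounded $\mathcal R$. The functions $G$ are bounded in $H^m[0,T]$ for each $T$. Along a subsequence they converge locally in $C^{m-1}$, and the kernels converge weakly in $L^2(\mu)$. The means converge, and $\mathcal R$ is lower semicontinuous by Fatou's lemma and weak lower semicontinuity of $\nu$. Hence the minima in (3.1) and in $c_{\rm lin}$ are attained.

**Uniqueness.** If $\mathcal R(\kappa+\kappa')=\mathcal R(\kappa)+\mathcal R(\kappa')$, the same equality holds for the Hilbert norm $\nu$, so the kernels are proportional. If they also have the same nonzero mean, they are equal. Thus (3.2) has a unique minimizer $\kappa_v$. The minimizing tuple for $H(\mathbf v)$ is likewise unique when no $v_i$ vanishes.

Let $\Pi_j$ be the projections onto the distinct eigenspaces of $\Omega$. Projecting a kernel onto the span of the vectors $\Pi_jv$ does not increase $\mathcal R$. By uniqueness,
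$$
\kappa_v=\sum_jk_j\,\Pi_jv \tag{S1}
$$
for scalar kernels $k_j$ of mean one, which depend on $v$.

The dilation $\kappa\mapsto\theta^{-d}\kappa(\cdot/\theta)$ preserves the mean. It multiplies $\beta$ by $\theta^m$ and $\nu$ by $\theta^{-d/2}$. Optimality at $\theta=1$ gives
$$
\nu(\kappa_v)=(2/q)\,s_{\mathcal B}(v). \tag{S2}
$$

**Approximation.** On $[T,T+1]$, the Sobolev inequality gives $\sum_{j<m}|G^{(j)}|=o(T^{(d-1)/2})$. Cutting $G$ off smoothly on this interval therefore changes the kernel by $o(1)$ in the norm $\mathcal R$. On a fixed bounded support, $\mathcal R$ is equivalent to $\|\cdot\|_2$. Hence the finite sums $\sum\phi_lu_l$ are $\mathcal R$-dense. An approximation can be given the exact mean by adding a small vector multiple of $\phi_1$.

**Proof of Lemma 3.1.** If $f$ is admissible and either $f$ or $\kappa$ has compact support, integration by parts gives
$$
\int\langle\kappa,f\rangle\,d\mu=\langle\bar\kappa,f(0)\rangle+\int\langle G,f^{(m)}\rangle\,dr. \tag{S3}
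$$
For a confusable pair it follows that
$$
\langle\bar\kappa,f(0)\rangle\le\int\langle\kappa,y\rangle\,d\mu+\mathcal R(\kappa). \tag{S4}
$$
Summing over $i$ shows that the supremum in (3.1) is at most the minimum.

For the converse, restrict the kernels to $[0,T]$, which can only increase the minimum. By (S3), $\mathcal R$ is then the support function of the weakly compact convex set
$$
\mathcal D=\{g+e:\ g\text{ admissible},\ g(0)=0,\ \|\Omega^{-1/2}e\|_2\le1\}\subset L^2([0,T],\mu;E).
$$
By the minimax theorem, the restricted minimum equals
$$
\max_{\ell\in\mathcal D^I}\ \inf_{(\kappa_i)}\ \sum_i\int\langle\kappa_i,\ell_i\rangle\,d\mu .
$$
The infimum is finite only when $\ell=\mathbf z-\mathbf y$, with $\mathbf z$ constant and $\mathbf y$ taking values in $W$. It then equals $\sum\langle v_i,z_i\rangle$. Write $\ell_i=g_i+e_i$ and put $f_i=z_i-g_i$. Then $f_i(0)=z_i$ and $f_i-y_i=e_i$, as required on $[0,T]$.

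It remains to obtain compact support on $[0,\infty)$. Let $g$ be the $W^\perp$-component of $\mathbf f=(f_i)$. Both $\|g\|_2$ and $\sup|g^{(m)}|$ are bounded independently of $T$. Hence some interval $[r_0,r_0+1]\subset[T/2,T]$ satisfies $\int_{r_0}^{r_0+1}|g|^2dr\le CT^{-d}$.

Put $t=\max_{j<m}|g^{(j)}(r_0)|^{1/(m-j)}$. Rescaling and the Arzelà–Ascoli theorem bound the same integral below by $c\min(t,1)^{2m+1}$. Thus $t^{2m+1}\le CT^{-d}$ for large $T$.

Redefine $\mathbf f$ after $r_0$ in two steps, keeping $|\mathbf f^{(m)}|\le1$.

1. Bring $g$ to rest at zero in time $Ct$, with $|g|\le Ct^m$, while the $W$-component has zero $m$th derivative.
2. Bring the $W$-component to rest at zero.

After $r_0$, let $\mathbf y$ be the $W$-component of $\mathbf f$. Each squared distance $\|\Omega^{-1/2}(f_i-y_i)\|_2^2$ increases by at most $Ct^{2m+1}T^{d-1}\le C/T$. Divide all functions by $(1+C/T)^{1/2}$ and let $T\to\infty$. ∎

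### S2 Proof of Proposition 3.1

Convexity and symmetry are immediate. The dilation $g\mapsto\tau^mg(\cdot/\tau)$ preserves admissibility and multiplies $\|g\|_2^2$ by $\tau^{mq}$. Hence every scalar, admissible, compactly supported $g$ satisfies $\|g\|_2^2\ge|g(0)/b|^q$. Applying this to the coordinates of $f$ proves the outer inclusion.

Next take such functions $g_j$ with $\|g_j\|_2^2\le\lambda_j$ and $g_j(0)$ close to $b_j$. If $\sum t_j^2\le1$, then $(\sum t_jg_je_j,0)$ is confusable. This proves the inner inclusion.

For the limit, fix $t$ with nonzero coordinates and $\sum|t_j|^q<1$. Choose a scalar, admissible, compactly supported $g$ with $g(0)=b$ and $\|g\|_2^2\sum|t_j|^q<1$. Put
$$
g_j=\operatorname{sign}(t_j)\,\tau_j^mg(\cdot/\tau_j),\qquad \tau_j^m=|t_j|\lambda_j^{1/q}.
$$
Then $g_j(0)=t_jb_j$ and $\sum\|g_j\|_2^2/\lambda_j<1$.

Suppose $g$ is supported in $[0,T]$, and let $T_j=T\sum_{k<j}\tau_k=o(\tau_j)$. The function
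$$
f(r)=\sum_jg_j\{(r-T_j)_+\}e_j
$$
is admissible, because only one coordinate moves at a time. The delays change the norms by factors $1+o(1)$, so eventually $(t_jb_j)_j\in\mathcal B$. Convex hulls of finitely many such $t$ approximate the $\ell^q$ ball. ∎

### S3 Upper bounds in Theorems 3.1 and 4.1

**Coverage.** Fix $N$ and $\delta$. Write $\widehat V_l-V=(B_l+Z_l)/S_l$. Here $S_l$, $B_l$ and $Z_l$ are the sums $(nh^d)^{-1}\sum_iw_l(x,X_i)\,\xi_i$ with, respectively,
$$
\xi_i=1,\qquad \xi_i=\mathcal P_{X_i\to x}V(X_i)-V(x),\qquad \xi_i=\mathcal P_{X_i\to x}\eta_i .
$$
We have $\mathbb ES_l=1$, and the second choice of $\xi_i$ is $O(h)$ wherever the weight is nonzero.

Bernstein's inequality on a grid of polynomial size gives, uniformly in $x$ and $V$,
$$
|S_l-1|+|Z_l|+h|\nabla Z_l|=O_{\mathbb P}(\psi_n),\qquad |B_l-\mathbb EB_l|=O_{\mathbb P}(h\psi_n). \tag{S5}
$$
The grid suffices because these fields have Lipschitz constants bounded by a power of $n$ times $1+n^{-1}\sum|\eta_i|$.

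Let $f_x(r)$ be the average of $\psi_n^{-1}\{\mathcal PV(\exp_x hre)-V(x)\}$ over unit vectors $e$, where $\mathcal P$ transports back to $x$. It is admissible by Assumption 2.2, and $f_x(0)=0$. Normal coordinates give $\mathbb EB_l=\psi_n\int\phi_lf_x\,d\mu$. For $\kappa=\sum\phi_lu_l$, identity (S3) therefore yields
$$
\Big|\sum_l\langle u_l,\mathbb EB_l\rangle\Big|\le\psi_n\beta(\kappa). \tag{S6}
$$

If $\nu(\kappa)=1$, the variance of $\sum\langle u_l,Z_l(x)\rangle$ is $\{1+o(1)\}/(nh^d)$, uniformly. Since $\psi_n\to0$, Bernstein's inequality bounds the probability that its absolute value exceeds $(1+\delta/3)\psi_n$ by
$$
2\exp[-\{(1+\delta/3)^2+o(1)\}a_n^2/2].
$$
Take a net of mesh $h/\log n$ in $\mathcal M$, and a net of mesh $1/\log n$ in each sphere $\{\nu(\kappa)=1\}$. Together they have $\exp\{(1+o(1))a_n^2/2\}$ points. A union bound and (S5) show that, with probability tending to one,
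$$
\Big|\sum_l\langle u_l,Z_l(x)\rangle\Big|\le(1+\delta/2)\psi_n\nu(\kappa)\qquad\text{for all }x,u_1,\ldots,u_N. \tag{S7}
$$
Linear independence of the $\phi_l$ gives $\sum|u_l|\le C\nu(\kappa)$. The remainders in (S5) thus contribute $o_{\mathbb P}(\psi_n)\nu(\kappa)$. With (S6) and (S7), this proves uniform coverage.

**Size.** Define $H_N$ as $H$, using only kernels $\sum_{l\le N}\phi_lu_l$. By S1, $H_N\downarrow H$: approximate $\kappa_1,\ldots,\kappa_d$ and let $\kappa_0$ be minus their sum.

Both $H_N$ and $H$ are finite and sublinear in $\mathbf v$. A small relative change in $\Omega$ changes them by a factor close to one. They are therefore continuous in $(x,\mathbf v)$. Since $H>0$ for $\mathbf v\ne0$, Dini's theorem gives $N$ and $\delta$ with $(1+\delta)H_N\le(1+\varepsilon)H$ everywhere.

Suppose $C=\widehat{\mathcal C}_n(x)$ is nonempty. Add the inequalities in (2.1) for kernels that sum to zero. The data cancel, leaving
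$$
\sum_{i=0}^ds_C(v_i)\le(1+\varepsilon)\psi_nH(\mathbf v)\qquad\text{whenever }\sum v_i=0. \tag{S8}
$$
The tuple $(v,-v)$ gives the bound on $C-C$. The Brunn–Minkowski inequality gives $\operatorname{Vol}C\le\operatorname{Vol}\{(C-C)/2\}$, and hence the volume bound.

Put $t=(1+\varepsilon)c_*(D)\psi_n$. The inclusion $C\subset z+tD$ means that $z$ lies in all the half-spaces
$$
\langle v,z\rangle\ge s_C(v)-ts_D(v).
$$
By (S8) and Farkas' lemma, any $d+1$ of them intersect. Helly's theorem and compactness give a common point. This proves Theorem 4.1(i).

For Theorem 3.1, take the valid center of least norm as the estimator, and zero if $C$ is empty.

For the linear assertion, approximation and compactness give a single $N$ and matrix kernels $\mathbf K_x=\sum_{l\le N}\phi_lM_l(x)$ with
$$
\mathcal R(\mathbf K_xv)\le(C_{\rm lin}+\varepsilon)s_{D_x}(v).
$$
The $M_l$ can be taken piecewise constant in local orthonormal frames. Set $\widetilde V_n=\sum M_l^{\top}\widehat V_l$. Since $\sum M_l$ is the identity, (2.1) with $u_l=M_lv$ gives the claim. ∎

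### S4 Lower bounds in Theorems 3.1 and 4.1

As in Korostelev (1993), we place independent perturbations in disjoint neighborhoods.

**The construction.** Fix $x_0$, confusable pairs $(f_i,y_i)_{i\le I}$ for $\Omega(x_0)$ supported in $[0,T]$, and $0<\theta<1$. On a small ball $U$ about $x_0$, identify the tangent spaces by radial transport. Shrink $U$ so that $\Omega(x)^{-1}\preceq\theta^{-1/2}\Omega(x_0)^{-1}$ there.

Choose disjoint balls of radius $(T+1)h$ in $U$, with centers $x_j$ and with number of order $h^{-d}$. For a radial profile $g$, define on ball $j$
$$
g^{(j)}(x)=\theta\psi_n\mathcal P_{x_j\to x}\,g\{\rho(x_j,x)/h\},
$$
and set $g^{(j)}=0$ elsewhere.

For large $n$, all fields $\sum_j\pm f_{i_j}^{(j)}$ belong to $\mathcal V$. Indeed, the Euclidean map $t\mapsto f_i(|t|)$ has $m$th derivative of norm at most one along unit directions. For $m=2$, that derivative is a convex combination of $f_i''(r)$ and $f_i'(r)/r$. Passing to covariant derivatives adds $O(h)$, which the factor $\theta$ absorbs.

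Let $t_{ij}$ list the vectors $\Sigma(X_k)^{-1/2}(y_i^{(j)}-f_i^{(j)})(X_k)$ over observations in ball $j$. Then $\mathbb E|t_{ij}|^2\le\{\theta^{3/2}+o(1)\}a_n^2$. Call the ball *good* if $|t_{ij}|^2\le\theta a_n^2$ for all $i$.

Truncate the integrable functions $|y_i-f_i|^2$. Apply Chebyshev's inequality to the bounded parts, using $nh^d\to\infty$, and Markov's inequality to the remainders. Each ball is then good with probability tending uniformly to one. Hence, with probability tending to one, at least half are good. We condition on such a design.

In a good ball, let $\zeta_j$ be a standard Gaussian vector conditioned on the symmetric event
$$
\max_i|\langle\zeta_j,t_{ij}\rangle|\le a_n^{3/2}.
$$
This event has probability at least $1/2$ for large $n$. Comparing densities shows that, for each $i$, the standard Gaussian law dominates $\pi_n$ times the law of $t_{ij}+\zeta_j$, where
$$
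\pi_n=\tfrac12\exp(-\theta a_n^2/2-a_n^{3/2}),\qquad h^{-d}\pi_n\to\infty .
$$

Draw independent uniform labels $i_j$, and let $V=\sum_jf_{i_j}^{(j)}$. The domination lets us generate the errors so that each good ball is independently *masked* with probability $\pi_n$, independently of its label. In a masked ball the responses are
$$
y_{i_j}^{(j)}+\Sigma^{1/2}\zeta_j, \tag{S9}
$$
evaluated at the design points. The number of masked balls tends to infinity in probability.

**Arbitrary procedures.** Suppose all the $y_i$ coincide. Given the data and the set of masked balls, the labels of those balls remain independent and uniform.

Consider the event that no $\mathcal C_n(x_j)$ contains all the points $\theta\psi_nf_i(0)$. This event is determined by the data. On it, the conditional coverage probability is at most $(1-1/I)^M$, where $M$ is the number of masked balls. The prior probability of this event together with coverage therefore tends to zero.

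For Theorem 4.1(ii), take $x_0$ in the given open set, and take $y_i=0$. Choose the $f_i$ so that the convex hull of the $f_i(0)$ contains $\theta\mathcal B_{x_0}$. Shrink $U$ so that $\theta\mathcal B_x\subset\mathcal B_{x_0}$ there. Any choice with $\theta^3>1-\varepsilon$ proves the assertion.

For Theorem 3.1, let $c<c_*(D_{x_0})$. Lemma 3.1 provides a zero-sum tuple and confusable pairs with a common $y$ such that, for $\theta$ close to one and $U$ small,
$$
\theta\sum_i\langle v_i,f_i(0)\rangle>c\sum_is_{D_x}(v_i)\qquad(x\in U). \tag{S10}
$$
No translate of $c\psi_nD_x$ can then contain all the points $\theta\psi_nf_i(0)$. Hence $\Gamma_n(c)\to0$.

**Linear procedures.** Let $c<c_{\rm lin}(D_{x_0})$. Choose finitely many $u_i$ with $s_{D_{x_0}}(u_i)=1$ whose convex hull nearly fills $\{s_{D_{x_0}}\le1\}$. Then $\inf_{\mathbf K}\max_i\mathcal R(\mathbf Ku_i)>c$. The minimax theorem gives probability weights $\gamma_i$ such that $v_i=\gamma_iu_i$ satisfy
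$$
\inf_{\mathbf K}\sum_i\mathcal R(\mathbf Kv_i)>c\sum_is_{D_{x_0}}(v_i).
$$
Apply Lemma 3.1 with $W^\perp=\{(Mv_i)_i:M\in\operatorname{End}E\}$. We obtain (S10), now with $\sum_iy_i\otimes v_i=0$.

Write the estimator at $x_j$ as a linear map $\Lambda_j$ of the responses. The last relation gives $\sum_i\langle v_i,\Lambda_jy_i^{(j)}\rangle=0$. By (S10), each $j$ therefore has an index $i=i(j)$ with
$$
\langle v_i,\theta\psi_nf_i(0)-\Lambda_jy_i^{(j)}\rangle>c\psi_ns_{D_{x_j}}(v_i). \tag{S11}
$$
With probability tending to one, some masked ball $j$ has label $i(j)$. Take the first such ball.

Now multiply the field and the errors in each ball by independent uniform signs $\epsilon_j$. The errors keep their Gaussian law. Condition on the design, the labels and the masked set. By (S9), the quantity $\epsilon_j\langle v_i,V(x_j)-\widetilde V_n(x_j)\rangle$ equals the left side of (S11) plus two independent symmetric terms. One is linear in $\zeta_j$. The other is $\epsilon_j$ times a function of the data outside ball $j$.

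Coverage consequently fails with conditional probability at least $1/2$. ∎

### S5 Proof of Theorem 3.2

If $\Omega$ is scalar, $\mathcal B$ is a ball and $\kappa_v=kv$ for a single scalar kernel $k$. Thus $c_{\rm lin}=c_2$ for every body, and (b)–(d) hold.

Otherwise, relabel the eigenvectors so that $\lambda_1\ne\lambda_2$. We claim that
$$
s_{\mathcal B}(e_1+e_2)^2>s_{\mathcal B}(e_1)^2+s_{\mathcal B}(e_2)^2. \tag{S12}
$$
By (S1), $\kappa_{e_1+e_2}=k_1e_1+k_2e_2$. Let $G_j$ be the scalar function $G$ associated with $k_j$, and put $\beta_j=\beta(k_je_j)$ and $\nu_j=\nu(k_je_j)$. The triangle inequality in $\mathbb R^2$ gives
$$
\begin{aligned}
s_{\mathcal B}(e_1+e_2)&=\int(G_1^2+G_2^2)^{1/2}dr+|(\nu_1,\nu_2)|\\
&\ge|(\beta_1,\beta_2)|+|(\nu_1,\nu_2)|\\
&\ge|(\beta_1+\nu_1,\beta_2+\nu_2)|\ \ge\ |(s_{\mathcal B}(e_1),s_{\mathcal B}(e_2))| .
\end{aligned}
$$
Equality requires $|G_1|$ and $|G_2|$ to be proportional, and $k_je_j=\kappa_{e_j}$.

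By uniqueness, the two optimal scalar kernels are dilates of each other by $\theta=(\lambda_2/\lambda_1)^{1/(2m+d)}\ne1$. The probability measure proportional to $|G_1|\,dr$ would then be invariant under this dilation. That is impossible on $(0,\infty)$, so (S12) holds.

**Failure of (b).** The body $\mathcal B$ is invariant under reflection of the coordinate $e_1$. An ellipsoid with this symmetry gives equality in (S12).

**Failure of (c).** If $\kappa_{e_1+e_2}=\kappa_{e_1}+\kappa_{e_2}$, then (S2) and orthogonality give equality in (S12). The optimal kernels for $\mathbf v=(-e_1-e_2,e_1,e_2)$ therefore do not sum to zero. Since the minimum defining $H$ is attained,
$$
H(\mathbf v)>\sum_{i=0}^2s_{\mathcal B}(v_i). \tag{S13}
$$
Thus $c_*(\mathcal B)>1$.

**Failure of (d).** Let $(\kappa_i^*)$ be the unique minimizer for this $H(\mathbf v)$. By (S13), we can choose
$$
w_i\ge s_{\mathcal B}(v_i),\qquad \sum_iw_i=H(\mathbf v),\qquad (w_i)_i\ne(\mathcal R(\kappa_i^*))_i .
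$$
Let $z^\perp$ be the component of $z$ orthogonal to $e_1,e_2$, and define
$$
D=\{z:\ |\langle v_i,z\rangle|\le w_i\ (i=0,1,2),\ \ |z^\perp|\le\operatorname{diam}\mathcal B\}.
$$

If $c_{\rm lin}(D)\le1$, some matrix kernel has $\mathcal R(\mathbf Kv_i)\le w_i$ for all $i$. The tuple $(\mathbf Kv_i)$ then minimizes $H(\mathbf v)$, so it equals $(\kappa_i^*)$. This forces $w_i=\mathcal R(\kappa_i^*)$, a contradiction. Hence $c_{\rm lin}(D)>1$.

Now let $C$ be the set of values $f(0)$ of finitely many confusable pairs with a common $y$. By (S4),
$$
C-C\subset2\mathcal B,\qquad \sum_is_C(v_i)\le H(\mathbf v),\qquad \sum_is_C(-v_i)\le H(\mathbf v).
$$
The intervals $[s_C(v_i)-w_i,\ w_i-s_C(-v_i)]$ are therefore nonempty. Their left endpoints have nonpositive sum, and their right endpoints have nonnegative sum. Choose points $t_i$ in them with $\sum t_i=0$.

There is a $z$ with $\langle v_i,z\rangle=t_i$ whose component $z^\perp$ equals that of some point of $C$. Then $C\subset z+D$. Lemma 3.1 now gives $H(\mathbf u)\le\sum s_D(u_i)$ for every zero-sum $\mathbf u$. Thus $c_*(D)\le1<c_{\rm lin}(D)$. ∎

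### S6 Proofs of Theorem 4.2, part 1, and Proposition 4.1

We pass to squared variables, in the spirit of Donoho, Liu and MacGibbon (1990). For a matrix kernel $\mathbf K$ with associated function $\mathbf G$, and for $S\succeq0$, put
$$
F(\mathbf K,S)=\int\{\operatorname{tr}(\mathbf GS\mathbf G^\top)\}^{1/2}dr+\Big\{\int\operatorname{tr}(\Omega\mathbf KS\mathbf K^\top)\,d\mu\Big\}^{1/2}.
$$
This is convex in $\mathbf K$ and concave in $S$, and $F(\mathbf K,vv^\top)=\mathcal R(\mathbf Kv)$. The minimax theorem gives
$$
c_{\rm lin}(D)\le\max_{S\succeq0,\ \operatorname{tr}(AS)=1}\ \inf_{\mathbf K}F(\mathbf K,S).
$$

Fix such an $S$ and put $t_j=\operatorname{tr}(\Pi_jS)$. It suffices to find $v$ with
$$
|\Pi_jv|^2=t_j\ \text{ for all }j,\qquad \langle v,Av\rangle\le1. \tag{S14}
$$
Indeed, take $\mathbf K=\sum k_j\Pi_j$ with the $k_j$ from (S1). Then $F(\mathbf K,S)=\mathcal R(\kappa_v)=s_{\mathcal B}(v)\le c_2(D)$.

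If $A$ commutes with $\Omega$, choose each $\Pi_jv$ along an eigenvector for the smallest eigenvalue of $A$ on the range of $\Pi_j$. This gives (S14).

If there are two eigenspaces, we use the random-sign argument for the S-lemma (Ben-Tal and Nemirovski, 2001). Put $J=t_2\Pi_1-t_1\Pi_2$, so that $\operatorname{tr}(JS)=0$. Let $\epsilon$ have independent uniform signs as its coordinates in an orthonormal eigenbasis of $S^{1/2}JS^{1/2}$, and put $u=S^{1/2}\epsilon$.

Then $\langle u,Ju\rangle=0$ for every outcome, and $\mathbb Euu^\top=S$. Some nonzero outcome therefore has $\langle u,Au\rangle\le|u|^2/\operatorname{tr}S$. Rescaling it to squared length $\operatorname{tr}S$ gives (S14). This proves part 1.

For Proposition 4.1, let $(f,0)$ be confusable and let $e$ be a unit vector. The scalar function $g=\lambda_1^{1/2}\langle e,\Omega^{-1/2}f\rangle$ is admissible and has $\|g\|_2^2\le\lambda_1$. Hence $g(0)\le b_1$, and so $c_2(D)\le b_1\lambda_1^{-1/2}$. Equality holds because $b_1e_1\in\mathcal B$. Part 1 gives $c_*(D)=c_2(D)$. ∎

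### S7 Proof of Theorem 4.2, part 2

Let $m=1$. Let $E_0$ be spanned by orthonormal eigenvectors $e_1,e_2,e_3$, relabeled so that their inverse eigenvalues satisfy $\alpha_1<\alpha_2<\alpha_3$.

**Lemma S1.** *If $v_0,v_1,v_2\in E_0$ are pairwise linearly independent and sum to zero, then $H(\mathbf v)>\sum_is_{\mathcal B}(v_i)$.*

*Proof.* We first describe the optimal kernel for a nonzero $v\in E_0$. By (S1), each nonzero coordinate of its function $G$ is a multiple of a scalar function $G_j$ with $G_j(0)=1$. Replacing $G_j(r)$ by $\{\min_{s\le r}G_j(s)\}_+$ increases neither $|G_j|$ nor $|G_j'|$. By uniqueness, $G_j$ is nonnegative and nonincreasing.

Thus $G\ne0$ exactly on an interval $[0,\tau)$, with $\tau\le\infty$, and $G\to0$ at $\tau$. On $(0,\tau)$, the function $Q=G/\nu(\kappa_v)$ satisfies the Euler–Lagrange equation
$$
(\Omega Q'/\sigma)'=Q/|Q|. \tag{S15}
$$
In particular, $Q$ is real analytic there.

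Suppose the lemma fails. The optimal kernels then sum to zero, so $\sum\nu_iQ_i=0$ with $\nu_i=\nu(\kappa_{v_i})>0$. Equation (S15) gives $\sum\nu_iQ_i/|Q_i|=0$ near zero.

Near zero the $Q_i$ are pairwise independent, so these two relations are proportional. Hence $|Q_0|=|Q_1|=|Q_2|$ there. By analyticity, the three functions have a common endpoint $\tau$ and a common norm $w(r)$ on $[0,\tau)$.

The $j$th coordinate of each $Q_i$ therefore solves the same linear equation
$$
(u'/\sigma)'=\alpha_ju/w,\qquad u(\tau-)=0. \tag{S16}
$$
A solution has no positive interior maximum or negative interior minimum, so it is determined by $u(0)$. Omitting coordinates that vanish for all $i$, we obtain
$$
Q_i=\sum_jz_{ij}G_je_j,\qquad \sum_jz_{ij}^2G_j^2=w^2, \tag{S17}
$$
where the $G_j$ do not depend on $i$. Each $G_j$ is positive on $[0,\tau)$. Otherwise it would vanish on an interval, and hence identically by (S16).

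We next show that the $G_j^2$ are linearly independent. Put $\gamma_j=-\lim_{r\downarrow0}G_j'/\sigma$. Integrating (S16) gives
$$
G_j(r)^2=1-2\omega_d\gamma_jr^d+\frac{2d\omega_d}{(d+1)w(0)}\alpha_jr^{d+1}+o(r^{d+1}).
$$
It is enough to show that the vectors $(1,\alpha_j,\gamma_j)$ are independent. This is clear when there are at most two.

Suppose there are three. Each $G_j'/\sigma$ is nonpositive and increasing, hence bounded. The Wronskian $(G_jG_k'-G_kG_j')/\sigma$ thus vanishes at $\tau$, and its derivative is $(\alpha_k-\alpha_j)G_jG_k/w$. Therefore
$$
\frac{\gamma_k-\gamma_j}{\alpha_k-\alpha_j}=\int_0^\tau\frac{G_jG_k}{w}\,dr .
$$
For $(j,k)=(1,3)$ the Wronskian is negative, so $G_3<G_1$ on $(0,\tau)$. The displayed slopes for $(1,2)$ and $(2,3)$ are then different, which proves independence.

By (S17), $z_{ij}^2$ does not depend on $i$. Write $z_i=Q_i(0)$. Since $z_0$ and $z_1$ are independent, they agree in one nonzero coordinate and are opposite in another. We also have $z_2=sz_0+tz_1$ with $st\ne0$. Those two coordinates give $|s+t|=|s-t|=1$, so $st=0$. This is a contradiction. ∎

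To finish, we find an ellipsoid that nearly touches $\mathcal B$ in three coplanar directions. We apply the hairy ball theorem to plane sections, an idea that goes back to Auerbach, Mazur and Ulam (1935).

John's theorem (see Ball, 1997) states that a body has a unique inscribed ellipsoid of largest volume. In the inner product defined by that ellipsoid, the identity is a positive combination of the tensors $u\otimes u$ over contact points $u$. In a plane there are consequently at least two antipodal pairs of contact points. If there are exactly two pairs, they are orthogonal in that inner product.

For each unit $e\in E_0$, apply this to the planar body
$$
\{v\in E_0\cap e^\perp:s_{\mathcal B}(v)\le1\}.
$$
Its ellipse $\{\langle v,A_ev\rangle\le1\}$ depends continuously on $e$, by uniqueness.

Suppose there were exactly four contact points for every $e$. They would be uniformly separated and would have a closed graph. They would thus form a four-sheeted covering of the sphere $S^2$. Since $S^2$ is simply connected, this covering would have a continuous section. Such a section is a nowhere vanishing tangent field on $S^2$, which does not exist.

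Some plane therefore has three pairwise independent contact directions. Rescale them to $v_0,v_1,v_2$ with zero sum. On this plane $s_{\mathcal B}(v)^2\le\langle v,A_ev\rangle$, with equality at the $v_i$.

For $v$ in the plane and $v'$ in its orthogonal complement in $E$, define an ellipsoid by
$$
s_D(v+v')^2=(1+\varepsilon)^2\langle v,A_ev\rangle+T|v'|^2 .
$$
For $T$ large, the triangle and Cauchy–Schwarz inequalities give $s_D\ge s_{\mathcal B}$, so $c_2(D)\le1$. By Lemma S1, for small $\varepsilon$,
$$
c_*(D)\ge\frac{H(\mathbf v)}{(1+\varepsilon)\sum_is_{\mathcal B}(v_i)}>1 .\qquad ∎
$$
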